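# Latent Perfect Maps with Infinitely Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent perfect map represents an independence model as the marginal of the d-separation model of a larger directed acyclic graph. We investigate what is gained if this graph may be infinite. For independence models nothing is gained, but for probability distributions the answer is different. Fix an independence model that has a latent perfect map, and fix finite domains. We show that almost every strictly positive distribution with this model is the marginal of a countable Bayesian network in which the independences between finite sets of variables, latent ones included, are exactly the d-separations. For generic distributions and a given latent projection, we determine when the network can be strictly positive with finite parent sets. Examples show that infinitely many variables, and even infinitely many parents, can be necessary on a set of positive measure. The qualification "almost every" cannot be dropped: a strictly positive distribution on five binary variables has a latent variable explanation that matches all its observed independences, yet every explanation, finite or infinite, fails to be a perfect map.

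## 1 Introduction

A directed acyclic graph (DAG) is a perfect map, or P-map, for a probability distribution if its d-separations are exactly the conditional independences of the distribution. Many distributions have no P-map [10], and a common remedy is to add latent variables. De Waal [16] formalised this remedy in two ways. An independence model is a *DAG-isomorph marginal* if it is the marginal of the d-separation model of a finite DAG. A distribution is a *P-DAG-isomorph marginal* if it is the marginal of a distribution on finitely many variables that has a P-map. He constructed a model and a distribution that have neither property, and concluded that infinitely many latent variables are sometimes needed. This raises the question whether infinitely many latent variables are ever *enough* when finitely many are not.

The finite case has been studied extensively. DAG-isomorph marginals are described by mixed graphs [14]. The marginals of finite Bayesian networks, however, obey more constraints than the independences of a mixed graph. Evans showed that their equality constraints are those of the nested Markov model [4], and that inequality constraints are present unless the model is that of a DAG [5]. Wood and Spekkens [17] showed that correlations violating a Bell inequality have no faithful explanation by a finite DAG. Accordingly, the model defined by the independences alone is in general larger than what finite latent expansions produce [18]. Perfect maps are typical among the parameters of a fixed finite network [1, 8], but those results do not address the extension of a *given* marginal. Markov properties for infinitely many variables were studied in [9].

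In this paper we allow an infinite DAG. All variables keep finite domains, and the P-map property refers to all statements about finite sets of variables. We obtain the following results.

- An independence model with an infinite latent P-map also has a finite one (Corollary 3.2).
- Almost every strictly positive distribution whose independence model is a DAG-isomorph marginal is the marginal of a countable Bayesian network whose graph is a P-map (Theorem 4.1). Up to a null set, the nested constraints and the inequalities therefore all disappear.
- For a generic distribution and a given projection, a condition on one finite mixed graph decides whether the network can be strictly positive with finite parent sets (Theorem 4.2).
- Infinitely many variables, or infinitely many parents, can be necessary on a set of positive measure (Theorems 5.1 and 5.2).
- A strictly positive distribution can be generated by a finite DAG that matches all its observed independences, and still not be the marginal of any distribution with a P-map (Theorem 5.4).

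The paper is organised as follows. Section 2 reviews d-separation, mixed graphs and their distributions. Section 3 introduces perfect extensions. In Section 4 we construct them, and in Section 5 we show the limits of the construction. Section 6 concludes.

## 2 Preliminaries

Throughout, $V$ is a finite set of observed variables. Every variable has a finite domain with at least two values. We write $XY$ for $X\cup Y$, $x_X$ for a configuration of $X$, and $P^X$ for the marginal of $P$ over $X$.

### 2.1 Independence models in infinite graphs

A DAG $G$ may have infinitely many vertices, but paths are finite. We write $\mathrm{pa}(X)$ for the set of parents of vertices in $X$, and $\mathrm{an}(X)$ for the ancestors of $X$, including $X$ itself. A set $U$ is *ancestral* if $\mathrm{an}(U)=U$.

For disjoint *finite* sets $X,Y,Z$, we write $\mathcal I_G(X,Y|Z)$ if $Z$ d-separates $X$ and $Y$ in $G$. We write $\mathcal I_P(X,Y|Z)$ if $X$ and $Y$ are independent given $Z$ under $P$. The *marginal* $\mathcal I^W$ of a model $\mathcal I$ consists of its statements about subsets of $W$.

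We use the following standard facts [7, 10]. They carry over to infinite graphs, because every connection is witnessed in a finite induced subgraph and persists in all larger ones.

- **D1.** $\mathcal I_G$ satisfies the semi-graphoid axioms. It also satisfies composition: $\mathcal I_G(X,Y|Z)$ and $\mathcal I_G(X,W|Z)$ imply $\mathcal I_G(X,YW|Z)$.
- **D2.** $\mathcal I_G(X,Y|Z)$ holds if and only if $Z$ separates $X$ from $Y$ in the moral graph of $\mathrm{an}(XYZ)$. In this undirected graph every vertex forms a clique with its parents.

By D2, $\mathcal I_G(X,Y|\varnothing)$ means that $X$ and $Y$ have no common ancestor. Also by D2, a separation remains valid when a further vertex of $\mathrm{an}(XYZ)$ is added to $Z$.

### 2.2 Mixed graphs

A *mixed graph* $H$ is a finite DAG together with a set of bidirected edges $u\leftrightarrow v$. Parents and ancestors refer to the arcs only. The *districts* of a set $U$ are the connected components of the bidirected edges within $U$. A vertex is *childless in* $U$ if it has no child in $U$.

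**Definition 2.1 (Projection)** *Let $W$ be a finite set of vertices of a DAG $G$. The* projection *of $G$ on $W$ is the following mixed graph on $W$. It has an arc $u\to v$ if there is a descending path from $u$ to $v$ with all inner vertices outside $W$. It has an edge $u\leftrightarrow v$ if some vertex outside $W$ has such paths to both $u$ and $v$.*

Every mixed graph $H$ is the projection of its *canonical DAG*, in which each bidirected edge is replaced by a new common parent. All finite DAGs with projection $H$ on $W$ have the same marginal $\mathcal I_G^W$, which is the m-separation model of $H$ [12]. We denote it by $\mathcal I_H$. The DAG-isomorph marginals are thus exactly the models $\mathcal I_H$.

For given domains, let $\mathcal M(H)$ be the set of strictly positive distributions $P$ with $\mathcal I_H\subseteq\mathcal I_P$. We say that $P^U$ *factorises* if it is a product, over the districts $D$ of $U$, of functions of $x_{D\cup\mathrm{pa}(D)}$.

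**Lemma 2.2** *A strictly positive $P$ belongs to $\mathcal M(H)$ if and only if $P^U$ factorises for every ancestral set $U$.*

**Proof.** By [11, Theorem 2], $P\in\mathcal M(H)$ is equivalent to the following condition: if $v$ is childless in an ancestral set $U$ and lies in the district $D$ of $U$, then $P(x_v|x_{U\setminus v})$ depends only on $x_{D\cup\mathrm{pa}(D)}$. This condition gives the factorisation by the chain rule. Conversely, it follows from the factorisation, since $x_v$ occurs only in the factor of $D$. □

The last argument also gives the following.

- **F.** Let $P^U$ factorise, and let $R$ be a set of vertices that are childless in $U$. Given $U\setminus R$, the intersections $R\cap D$ with the districts of $U$ are independent. The conditional distribution of $R\cap D$ depends only on $x_{D\cup\mathrm{pa}(D)}$.

### 2.3 Generic distributions

The next lemma is the parametrisation of Evans and Richardson [6], who write out the binary case. We include a proof for general domains.

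**Lemma 2.3** *There is a bijection between $\mathcal M(H)$ and an open set $\Theta\subseteq\mathbb R^d$ that is given, in both directions, by rational functions over $\mathbb Q$ without poles on these sets.*

**Proof.** Fix a reference value for each variable. We build the marginals $P^U$ for ancestral $U$ in order of size, requiring that they are strictly positive, consistent and factorise. Let $R$ be the set of childless vertices of $U$. Every proper ancestral subset of $U$ omits some $v\in R$. It therefore suffices to check consistency with the sets $U\setminus v$ for $v\in R$.

Suppose first that $R$ meets several districts of $U$. Let $R_1$ be its intersection with one of them, and let $R_2=R\setminus R_1$. By F we must put
$$P^U=P^{U\setminus R}\,P(x_{R_1}|x_{U\setminus R})\,P(x_{R_2}|x_{U\setminus R}),$$
and the right-hand side is already determined. It factorises, by F applied to $U\setminus R_2$ and $U\setminus R_1$. It has the correct marginals, by F applied to the sets $U\setminus v$.

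Suppose next that $R$ lies in one district $D$, and put $W=(D\cup\mathrm{pa}(D))\setminus R$. By F we must have $P^U=P^{U\setminus R}\,r(x_R|x_W)$. Consistency prescribes the marginals of $r(\cdot|x_W)$ over all proper subsets of $R$. These prescriptions are mutually consistent, and by F they involve no conditioning variables outside $W$. By inclusion and exclusion, $r$ is determined by these marginals and by its entries in which no variable of $R$ has its reference value. Those entries are conditional probabilities of $P$, and we take them as new parameters. They are restricted only by the positivity of $r$, which is an open condition. □

**Definition 2.4** *A distribution $P\in\mathcal M(H)$ is* generic *if its $d$ parameters are algebraically independent over $\mathbb Q$.*

Terms such as "almost every" refer to Lebesgue measure on $\Theta$. There are countably many rational polynomials, so almost every $P\in\mathcal M(H)$ is generic.

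**Lemma 2.5** *If $P\in\mathcal M(H)$ is generic, then $\mathcal I_P=\mathcal I_H$.*

**Proof.** For any finite DAG and given domains, the DAG is a P-map for almost all choices of the conditional probabilities [8]. Applied to the canonical DAG, this gives some $P'\in\mathcal M(H)$ with $\mathcal I_{P'}=\mathcal I_H$. A statement outside $\mathcal I_H$ therefore requires the vanishing of a non-zero rational function of the parameters with rational coefficients. No such function vanishes at a generic point. □

## 3 Marginals of infinite networks

Following [16], but dropping finiteness, we call a DAG $\overline G$ a *latent P-map* of a model $\mathcal I$ on $V$ if $\mathcal I_{\overline G}^V=\mathcal I$.

**Lemma 3.1** *Let $H$ be the projection of a DAG $\overline G$ on a finite set $W$. Then $\mathcal I_{\overline G}^W=\mathcal I_H$.*

**Proof.** For each edge of $H$, choose paths that witness it. For each statement about $W$ that fails in $\overline G$, choose an unblocked path, together with descending paths from its converging nodes to the conditioning set. Let $G$ be the subgraph induced by $W$ and these finitely many paths. Passing to a subgraph creates neither unblocked paths nor edges of the projection. So $G$ is a finite DAG with projection $H$, and $\mathcal I_{\overline G}^W=\mathcal I_G^W=\mathcal I_H$. □

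**Corollary 3.2** *An independence model on $V$ that has a latent P-map has a finite one.*

In particular, the model of [16, Theorem 4.1] has no infinite latent P-map either. Infinitely many variables can be of use only for distributions.

**Definition 3.3 (Perfect extension)** *Let $P$ be a distribution on $V$. A* perfect extension *of $P$ consists of a DAG $\overline G$ on a set $\overline V\supseteq V$ and a probability measure $\overline P$ on $\overline V$ such that*

- *$\overline P^V=P$,*
- *$\mathcal I_{\overline P}=\mathcal I_{\overline G}$,*
- *under $\overline P$, each variable is independent of its non-descendants given its parents.*

*The extension is* positive *if all finite marginals of $\overline P$ are strictly positive.*

For a variable with finitely many parents, the third condition follows from the second. So $P$ has a finite perfect extension exactly when it is a P-DAG-isomorph marginal. If $P$ has any perfect extension, then $\mathcal I_P$ is a DAG-isomorph marginal by Corollary 3.2.

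## 4 Existence of a perfect extension

Our main result states that this necessary condition is sufficient for almost all strictly positive distributions.

**Theorem 4.1** *For every mixed graph $H$ on $V$ there is a countable DAG $\overline G$, with projection $H$ on $V$, such that every generic $P\in\mathcal M(H)$ has a positive perfect extension with graph $\overline G$. Each latent variable is binary or has the domain of an observed variable.*

The graph in this theorem has infinite parent sets. To describe when these can be avoided, we use a form of node splitting (compare [13]). For $T\subseteq V$, the graph $H[T]$ has a new vertex $v'$ for each $v\in T$, with the same domain as $v$. All arrowheads at $v$ are moved to $v'$, and then the arc $v'\to v$ is added. Arcs that leave $v$ still leave $v$.

**Theorem 4.2** *Let $P\in\mathcal M(H)$ be generic. The following are equivalent.*

1. *$P$ has a positive perfect extension with finite parent sets and with projection $H$ on $V$.*
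2. *$P$ is the marginal of a member of $\mathcal M(H[V])$.*

*If they hold, the extension can be chosen countable, with latent domains as in Theorem 4.1 and with at most $m+1$ parents per vertex. Here $m$ is the largest number of arrowheads at a vertex of $H$. Both conditions hold whenever no arc of $H$ joins two vertices of the same district.*

We prove both theorems by adding latent variables in stages. Every stage still has bidirected edges, but in the limit only a DAG remains. The first lemma restores the P-map property at each stage without changing the earlier stages.

**Lemma 4.3** *Let $H$ and $H'$ be mixed graphs on $V\subseteq V'$ with $\mathcal I_{H'}^V=\mathcal I_H$. Let $P'\in\mathcal M(H')$ have a generic marginal $P\in\mathcal M(H)$. Then every neighbourhood of $P'$ contains a generic member of $\mathcal M(H')$ with marginal $P$.*

**Proof.** In the parameters of Lemma 2.3, marginalisation is a map $\pi:\Theta'\to\Theta$ that is rational over $\mathbb Q$. Let $\theta'\in\mathbb R^{d'}$ and $\theta=\pi(\theta')\in\mathbb R^d$ be the parameters of $P'$ and $P$.

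The $\theta_i$ are algebraically independent, so the field $\mathbb Q(\theta)$ has derivations $\delta_1,\dots,\delta_d$ with $\delta_i\theta_j=1$ for $i=j$ and $\delta_i\theta_j=0$ otherwise. In characteristic zero these extend to $\mathbb Q(\theta')$. The chain rule gives
$$\delta_i\theta_j=\sum_{n=1}^{d'}\frac{\partial\pi_j}{\partial\theta'_n}(\theta')\;\delta_i\theta'_n .$$
Hence the Jacobian of $\pi$ at $\theta'$ has rank $d$.

We can therefore choose $d'-d$ coordinates of $\Theta'$ that, together with $\pi$, form a local coordinate system at $\theta'$. Keep $\pi$ equal to $\theta$, and move the chosen coordinates to nearby values that are algebraically independent over $\mathbb Q(\theta)$. The coordinates of the resulting point generate a field of transcendence degree $d'$, so this point is generic. □

**Lemma 4.4** *Let $W_0\subseteq W_1\subseteq\cdots$ be finite sets that exhaust the vertices of a DAG $\overline G$, and let $H_k$ be the projection of $\overline G$ on $W_k$. Suppose that each $P_k\in\mathcal M(H_k)$ is generic and is the marginal of $P_{k+1}$. Then there is a measure $\overline P$ with marginals $P_k$ and $\mathcal I_{\overline P}=\mathcal I_{\overline G}$.*

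**Proof.** The measure exists by Kolmogorov's extension theorem. Every statement concerns subsets of some $W_k$, and $\mathcal I_{P_k}=\mathcal I_{H_k}=\mathcal I_{\overline G}^{W_k}$ by Lemmas 2.5 and 3.1. □

Both constructions use the same vertices. For each $v\in V$ we take a *column* $v_0=v,v_1,v_2,\dots$ of variables with the domain of $v$. For each bidirected edge $e$ of $H$ we take binary variables $\ell_{e,0},\ell_{e,1},\dots$. We put
$$W_k=\{v_i: v\in V,\ i\le k\}\cup\{\ell_{e,i}: e\text{ bidirected},\ i<k\},$$
so that $W_0=V$. By Lemma 3.1, Lemma 4.3 applies to any two consecutive projections $H_k$ and $H_{k+1}$.

**Proof. (Of Theorem 4.1)** Let $\overline G$ have the arcs

- $v_j\to v_i$ for all $j>i$,
- $u\to v_i$ for every arc $u\to v$ of $H$ and all $i$,
- $\ell_{e,j}\to v_i$ for both endpoints $v$ of $e$ and all $i,j$.

This graph is acyclic. Its projection $H_k$ has the arcs of $\overline G$ within $W_k$. Two column vertices are joined by a bidirected edge if they lie in the same column, or in the columns of $u$ and $v$ with $u\leftrightarrow v$ in $H$. In particular $H_0=H$.

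Fix a sequence $i(k)\le k$ that takes each value $0,1,2,\dots$ infinitely often, and put $P_0=P$. Given a generic $P_k\in\mathcal M(H_k)$, we extend it to a distribution $P'$ on $W_{k+1}$. The new variables $\ell_{e,k}$ are independent and uniform. Each $v_{k+1}$ is a copy of $v_{i(k)}$ with independent, strictly positive noise, such that
$$P'(v_{k+1}\ne v_{i(k)})<1/(k+1). \tag{1}$$

We claim that $P'\in\mathcal M(H_{k+1})$. Let $U'$ be ancestral in $H_{k+1}$, and let $S$ be the set of $v\in V$ whose column meets $U'$. Then $v_{k+1}\in U'$ for all $v\in S$. Put
$$U=(U'\cap W_k)\cup\{v_i:v\in S,\ i\le k\}.$$
A parent of $v_i$ outside its column is also a parent of $v_{k+1}$, so $U$ is ancestral in $H_k$. Apart from singletons $\{\ell_{e,i}\}$, the districts of both $U$ and $U'$ correspond to the districts of $S$ in $H$.

The marginal of $P'$ over $UU'$ is proportional to $P_k^U$ times the noise kernels of the columns in $S$. We factorise $P_k^U$ and absorb each kernel into the factor that contains its column. A vertex of $U\setminus U'$ has no child in $U$ outside its own column, since otherwise it would be a parent of some $w_{k+1}\in U'$. It therefore occurs in the factor of its own district only. Summing out $U\setminus U'$ gives a factorisation over $U'$, and the claim follows from Lemma 2.2.

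By Lemma 4.3 there is a generic $P_{k+1}\in\mathcal M(H_{k+1})$ that has marginal $P_k$ and still satisfies (1). Lemma 4.4 now gives $\overline P$ with $\overline P^V=P$ and $\mathcal I_{\overline P}=\mathcal I_{\overline G}$.

It remains to check the third condition of Definition 3.3. The variables $\ell_{e,j}$ have no parents, so it holds for them. By (1), each $v_i$ is the limit in probability of a sequence of its parents. It is therefore almost surely a function of its parents, and the condition holds for $v_i$ too. □

For Theorem 4.2 we need a different extension step. It uses the district factors of Tian and Pearl [15].

**Lemma 4.5** *Let $T$ be a union of districts of $H$, none of which contains both ends of an arc. Then every $P\in\mathcal M(H)$ is the marginal of a member of $\mathcal M(H[T])$.*

**Proof.** For a district $\Delta$ of $H$ and an ancestral set $U$, order $U$ topologically and put
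$$q_{\Delta,U}=\prod_{v\in\Delta\cap U}P(x_v\mid\text{the predecessors of }v\text{ in }U).$$
This function does not depend on the order. Indeed, any two orders are related by swaps of consecutive vertices that are not joined by an arc. If both vertices lie in one district of $H$, the product of their two factors is unchanged. Otherwise they are independent given their predecessors by F, and each factor is unchanged.

We have $P^U=\prod_\Delta q_{\Delta,U}$. By F, and by putting $v$ last in the order, we obtain two further properties.

- **Q1.** $q_{\Delta,U}$ is a product, over the districts $D\subseteq\Delta$ of $U$, of functions of $x_{D\cup\mathrm{pa}(D)}$.
- **Q2.** Let $v$ be childless in $U$. If $v\in\Delta$, then $\sum_{x_v}q_{\Delta,U}=q_{\Delta,U\setminus v}$. If $v\notin\Delta$, then $q_{\Delta,U}=q_{\Delta,U\setminus v}$.

For $v\in T$, let $K_v(x_v|x_{v'})$ be a strictly positive stochastic matrix close to the identity. For $\Delta\subseteq T$, define $q'_{\Delta,U}$ by applying $K_v^{-1}$ to $q_{\Delta,U}$ in each argument $x_v$ with $v\in\Delta\cap U$, and call the new argument $x_{v'}$. For the other districts put $q'_{\Delta,U}=q_{\Delta,U}$.

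If $\Delta\subseteq T$, then $\Delta\cap\mathrm{pa}(\Delta)=\varnothing$, so each transformed argument occurs in just one factor of Q1. Moreover, $K_v^{-1}$ preserves sums. Hence Q1 and Q2 hold for the functions $q'$, with $x_{v'}$ in place of each transformed argument. These functions are strictly positive if the $K_v$ are close enough to the identity.

Define $P'=\prod_\Delta q'_{\Delta,V}\prod_{v\in T}K_v$. Summing over all $x_{v'}$ undoes the transformations and gives $P$. Now let $U'$ be ancestral in $H[T]$, and let $U$ be the set of $v\in V$ with $v\in U'$ or $v'\in U'$. Then $U$ is ancestral in $H$, and
$$(P')^{U'}=\prod_\Delta q'_{\Delta,U}\prod_{v\in T\cap U'}K_v. \tag{2}$$
To see this, start from the full vertex set and remove childless vertices one at a time. A childless $v\in T$ occurs only in $K_v$, which sums to one. For a childless $v'$, or a childless $v\notin T$, the vertex $v$ is childless in $U$ and Q2 applies. By Q1 the right-hand side of (2) is a factorisation for $H[T]$, so Lemma 2.2 completes the proof. □

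**Proof. (Of Theorem 4.2)** Assume condition 2. Let $\overline G$ have, for all $i\ge0$, the arcs

- $v_{i+1}\to v_i$,
- $u\to v_i$ for every arc $u\to v$ of $H$,
- $\ell_{e,i}\to v_i$ for both endpoints $v$ of $e$.

Each vertex has at most $m+1$ parents. The projection $H_k$ consists of the arcs within $W_k$ and the edges $u_k\leftrightarrow v_k$ for $u\leftrightarrow v$ in $H$. Put $T_k=\{v_k:v\in V\}$ and identify $v_k'$ with $v_{k+1}$. Then $H_{k+1}$ is obtained from $H_k[T_k]$ by adding the vertices $\ell_{e,k}$ and some arcs. So any member of $\mathcal M(H_k[T_k])$, extended by independent uniform variables $\ell_{e,k}$, belongs to $\mathcal M(H_{k+1})$.

Put $P_0=P$, and suppose that a generic $P_k\in\mathcal M(H_k)$ has been constructed. It is the marginal of a member of $\mathcal M(H_k[T_k])$. For $k=0$ this is condition 2. For $k\ge1$ it follows from Lemma 4.5, because $T_k$ is a union of districts and contains no arc. Lemma 4.3 then supplies a generic $P_{k+1}$, and Lemma 4.4 gives condition 1.

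Conversely, let $(\overline G,\overline P)$ be as in condition 1. The set $W=V\cup\mathrm{pa}_{\overline G}(V)$ is finite. Let $H'$ be the projection of $\overline G$ on $W$. Each $v\in V$ is a district of $H'$ by itself, since all its parents lie in $W$. By Lemma 4.5, $\overline P^W\in\mathcal M(H')$ is the marginal of some $P'\in\mathcal M(H'[V])$. The DAG obtained by splitting $V$ in $\overline G$ has both $H'[V]$ and $H[V]$ as projections. By Lemma 3.1, the marginal of $P'$ over $V$ and the vertices $v'$ lies in $\mathcal M(H[V])$. This is condition 2.

The last assertion of the theorem is Lemma 4.5 with $T=V$. □

As an example, take the graph $V_1\to V_2\to V_3\to V_4$ with $V_2\leftrightarrow V_4$. Every finite network with this projection satisfies the Verma constraint, an equality that does not follow from the independences [12]. A generic member of $\mathcal M(H)$ violates this equality. By Theorem 4.2 it nevertheless has a perfect extension with the same projection and at most three parents per vertex.

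## 5 Limits on perfect extensions

We now show that Theorem 4.1 fails for finite graphs, for graphs with finite parent sets, and without genericity. The non-existence results allow any projection and do not assume that the extension is positive.

### 5.1 Infinitely many variables

The example in [16, Section 3] has the independence model of the graph
$$H_{\mathrm a}:\qquad V_1\to V_3\leftrightarrow V_4\leftarrow V_2 .$$
The negative half of the next theorem is due to Wood and Spekkens [17]. We include the short argument.

**Theorem 5.1** *For binary domains there is a non-empty open subset of $\mathcal M(H_{\mathrm a})$ whose generic members have no finite perfect extension, but do have a countable one with binary variables and at most three parents per vertex.*

**Proof.** Existence follows from Theorem 4.2. Let $(\overline G,\overline P)$ be a finite perfect extension of a generic $P$, and put $\Lambda=\mathrm{an}(V_1V_3)\cap\mathrm{an}(V_2V_4)$.

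The vertex $V_1$ has no common ancestor with $V_2V_4$, and $V_2$ has none with $V_1V_3$. So $V_1$, $V_2$ and $\Lambda$ are mutually independent. Since $V_1$ and $V_3$ do have a common ancestor, $V_3\notin\Lambda$, and likewise $V_4\notin\Lambda$. Every edge of the moral graph of $\mathrm{an}(V)$ lies within $\mathrm{an}(V_1V_3)$ or within $\mathrm{an}(V_2V_4)$. Hence $\mathcal I_{\overline G}(V_1V_3,V_2V_4|\Lambda)$, and
$$P(x_3,x_4|x_1,x_2)=\sum_\lambda\overline P(\lambda)\,\overline P(x_3|x_1,\lambda)\,\overline P(x_4|x_2,\lambda).$$

Let the values be $\pm1$. Put $s(x_1,x_2)=-1$ if $x_1=x_2=-1$, and $s(x_1,x_2)=1$ otherwise. The displayed representation implies the inequality [2]
$$\sum_{x_1,x_2}s(x_1,x_2)\,\mathbb E[V_3V_4|x_1,x_2]\le2 .$$
The distribution $\frac1{16}\big(1+\frac34x_3x_4\,s(x_1,x_2)\big)$ lies in $\mathcal M(H_{\mathrm a})$ and gives the value $3$. So the inequality fails on a neighbourhood of it. □

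The same argument would apply to an infinite $\Lambda$ if d-separation by infinite sets implied independence. The restriction to finite sets in Definition 3.3 is therefore essential for Theorems 4.1 and 4.2.

### 5.2 Infinitely many parents

Let $H_{\mathrm b}$ be the mixed graph with the edges
$$J\to A\to E,\qquad B\to F,\qquad A\leftrightarrow B\leftrightarrow C\leftrightarrow D\leftrightarrow F,\qquad C\leftrightarrow E .$$
The variables $J,A,B,E,F$ take values $\pm1$. The variables $C=(C_+,C_-,C_0)$ and $D=(D_+,D_-)$ are vectors of such values.

**Theorem 5.2** *There is a non-empty open subset of $\mathcal M(H_{\mathrm b})$ whose generic members have a countable perfect extension, but none in which $A$ has finitely many parents.*

The idea is to force $A$ to be a function of its parents. The inequalities that we use are in the spirit of [3].

**Lemma 5.3** *Let $\overline G$ be a latent P-map of $\mathcal I_{H_{\mathrm b}}$ in which $\Lambda=\mathrm{pa}(A)$ is finite. Then $A\in\mathrm{an}(E)$, the set $\Lambda$ contains none of $A,\dots,F$, and $\mathcal I_{\overline G}$ contains*

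| | | | |
|---|---|---|---|
| (S1) | $(\Lambda,CD\mid\varnothing)$ | (S2) | $(A,BC\mid\Lambda)$ |
| (S3) | $(\Lambda B,E\mid A)$ | (S4) | $(\Lambda C,F\mid B)$ |
| (S5) | $(\Lambda,CE\mid A)$ | (S6) | $(\Lambda,DF\mid B)$ |

**Proof.** The model $\mathcal I_{H_{\mathrm b}}$ contains the statements
$$(J,B|\varnothing),\quad(A,CD|\varnothing),\quad(AB,D|\varnothing),\quad(B,E|A),\quad(AC,F|B).$$
The pairs $JA$, $AB$, $BC$ and $BE$ are not separated by $\varnothing$, so each has a common ancestor in $\overline G$. It follows that $A\notin\mathrm{an}(B)$, since $J$ and $B$ have no common ancestor. Likewise $B\notin\mathrm{an}(A)$, since $A$ and $C$ have none.

There is a path without converging nodes between $B$ and $E$, and it must contain $A$. Every vertex on it is an ancestor of $B$ or of $E$, so $A\in\mathrm{an}(E)$. Thus $B,E\notin\Lambda$. Also $C,D,F\notin\Lambda$, because each of them can be separated from $A$.

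Since $\Lambda\subseteq\mathrm{an}(A)$, we have $(\Lambda A,CD|\varnothing)$ and $(\Lambda B,D|\varnothing)$. The first gives (S1). Statement (S2) holds because $B$ and $C$ are not descendants of $A$.

In the moral graph of $\mathrm{an}(ABE)$ the set $\Lambda$ is a clique. It is joined to $B$, through a common ancestor of $A$ and $B$, by a path that avoids $A$. So $(B,E|A)$ gives (S3) by D2. In the moral graph of $\mathrm{an}(ABCF)$ every vertex of $\Lambda$ is adjacent to $A$, so $(AC,F|B)$ gives (S4).

Finally, weak union and decomposition give $(\Lambda,C|A)$ and $(\Lambda,D|B)$. Composition with (S3) and (S4) yields (S5) and (S6). □

**Proof. (Of Theorem 5.2)** Let $J,A,C_+,C_-,D_+,D_-$ and an auxiliary variable $N$ be independent uniform signs. Put
$$B=C_A,\qquad E=C_{-A},\qquad F=D_{-B},\qquad C_0=\begin{cases}D_{C_+}&\text{if }C_+=C_-,\\ N&\text{otherwise.}\end{cases}$$
Then replace each of $C,D,E,F$ independently, with probability $\varepsilon>0$, by a uniform value. The resulting distribution $P_\varepsilon$ is strictly positive, because $(J,A,B)$ is uniform.

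To see that $P_\varepsilon\in\mathcal M(H_{\mathrm b})$, note that $J$ is independent of all other variables. Let $U$ be an ancestral set. There are three cases.

- If $C\notin U$, then $P_\varepsilon^U$ factorises because the marginal over $ABDEF$ is $P_\varepsilon(a)P_\varepsilon(b)P_\varepsilon(e)P_\varepsilon(d,f|b)$, with $D$ independent of $B$.
- If $C\in U$ and $B\notin U$, the only requirement is that $A$ is independent of $CD$. This holds by construction.
- If $B,C\in U$, then $U\setminus J$ is a single district unless $F\in U$ and $D\notin U$. In that case we use that $F$ is independent of $ABCE$. This holds because, before the noise is added, $C_0$ is either $D_B$ or $N$, while $F=D_{-B}$.

Put $\delta=1/100$. Consider the open set of $P\in\mathcal M(H_{\mathrm b})$ that satisfy, for all $a,b,e,f$,
$$P(C_+=C_-)>\tfrac12-\delta,\qquad P(C_+=C_-,\ C_0\ne D_{C_+})<\delta, \tag{3}$$
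$$P(E\ne C_{-a}|a)<\delta,\qquad P(F\ne D_{-b}|b)<\delta, \tag{4}$$
$$P(e|a)>\tfrac12-\delta,\qquad P(f|b)>\tfrac12-\delta. \tag{5}$$
This set contains $P_\varepsilon$ for small $\varepsilon$. A generic member $P$ has a countable perfect extension by Theorem 4.1.

Suppose that $(\overline G,\overline P)$ is a perfect extension of $P$ in which $\Lambda=\mathrm{pa}(A)$ is finite. Fix a value $\lambda$ of positive probability, and let $Q=\overline P(\cdot|\lambda)$. By (S1), the inequalities (3) hold for $Q$. By (S6) and (4), we have $Q(F\ne D_{-B})<\delta$.

Let $\Gamma$ be the event $C_+=C_-=-B$. On $\Gamma$, the inequality $C_0\ne F$ implies $C_0\ne D_{C_+}$ or $F\ne D_{-B}$. Together with (S4) and (5) this gives
$$(\tfrac12-\delta)\,Q(\Gamma)\le Q(\Gamma,\ C_0\ne F)<2\delta .$$
So $Q(\Gamma)<5\delta$, and
$$\mathbb E_Q[B(C_++C_-)]=2Q(C_+=C_-)-4Q(\Gamma)>1-22\delta. \tag{6}$$

Now let $a$ be a value with $Q(A=a)>0$. By (S3) and (5), we have $|\mathbb E_Q[BE|a]|<2\delta$. By (S5) and (4), we have $Q(E\ne C_{-a}|a)<\delta$. Using (S2), we obtain
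$$\mathbb E_Q[BC_{-a}]=\mathbb E_Q[BC_{-a}|a]<4\delta .$$
If both values of $A$ were possible under $Q$, the left-hand side of (6) would be less than $8\delta$. This is impossible, since $30\delta<1$.

Hence $A$ is almost surely a function of $\Lambda$, and $\mathcal I_{\overline P}(A,E|\Lambda)$ holds. But a descending path from $A$ to $E$ is not blocked by $\Lambda$. This contradicts $\mathcal I_{\overline P}=\mathcal I_{\overline G}$. □

### 5.3 A distribution without a perfect extension

In the two previous examples the obstruction is an inequality that the distribution violates. Our last distribution is generated by a finite network with the correct observed independences, so it satisfies every constraint of that network.

**Theorem 5.4** *There is a strictly positive distribution $P$ on five binary variables with the following properties.*

1. *$P$ is the marginal of a strictly positive Bayesian network with two binary latent variables, whose graph is a latent P-map of $\mathcal I_P$.*
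2. *$P$ has no perfect extension, finite or infinite.*

We first define a family of distributions. Then we determine its independence model, and show that every latent P-map of this model contains a vertex of a particular kind.

**Definition 5.5** *Let $V=\{J,A,B,C,D\}$, with values $\pm1$, and let $\alpha,\beta,\gamma,\rho,\sigma,\tau\in(-\frac1{10},\frac1{10})$. Let $J,L_1,L_2$ be independent uniform signs. Generate the other variables in turn, with the indicated parents, by*
$$\mathbb E[A|j,l_1]=\alpha j+4\rho l_1,\qquad \mathbb E[B|l_1,l_2]=\tfrac14(l_1+l_2),$$
$$\mathbb E[C|a,l_2]=\beta\tau a+4\sigma l_2,\qquad \mathbb E[D|j,a,c]=\frac{\beta a+\gamma j+\tau c}{1+\beta\tau ac}.$$
*Let $P$ be the marginal of this network over $V$.*

Summing out $L_1$ and $L_2$ gives
$$32P=\Big[1+\alpha ja+\rho ab+\sigma bc\,\frac{1+\alpha ja}{1+\beta\tau ac}\Big]\big(1+\beta\tau ac+\beta ad+\gamma jd+\tau cd\big). \tag{7}$$
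Let $\mathcal I^\circ$ be the model whose non-trivial statements, up to symmetry, are
$$(J,B|\varnothing),\qquad(J,C|A),\qquad(B,D|JAC).$$
All three are d-separations in the network, so they hold under $P$.

**Lemma 5.6** *For almost all values of the six parameters, $\mathcal I_P=\mathcal I^\circ$.*

**Proof.** By decomposition it suffices to exclude every other statement $(X,Y|Z)$ with single variables $X$ and $Y$. Take $2^{|Z|+2}P^{XYZ}$, set all variables of $Z$ to $1$, and write the result as $p+qx+ry+sxy$. The statement implies $ps-qr=0$. This expression is a rational function of the parameters, so it suffices to show that it is not identically zero.

The table gives its value, computed from (7), when only the listed parameters are non-zero. It covers all the cases.

| $X,Y$ | Condition on $Z$ | Parameters | $ps-qr$ |
|---|---|---|---|
| $J,A$ | none | $\alpha$ | $\alpha$ |
| $A,D$ | none | $\beta$ | $\beta$ |
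| $J,D$ | none | $\gamma$ | $\gamma$ |
| $A,B$ | none | $\rho$ | $\rho$ |
| $B,C$ | none | $\sigma$ | $\sigma$ |
| $C,D$ | none | $\tau$ | $\tau$ |
| $A,C$ | $D\notin Z$ | $\beta,\tau$ | $\beta\tau$ |
| $A,C$ | $D\in Z,\ J\notin Z$ | $\alpha,\gamma,\tau$ | $-\alpha\gamma\tau$ |
| $A,C$ | $D,J\in Z$ | $\beta,\gamma,\tau$ | $\beta\gamma\tau$ |
| $J,B$ | $A\in Z$ | $\alpha,\rho$ | $-\alpha\rho$ |
| $J,B$ | $A\notin Z,\ D\in Z$ | $\alpha,\beta,\rho$ | $-\alpha\beta^2\rho$ |
| $J,B$ | $Z=\{C\}$ | $\alpha,\beta,\rho,\tau$ | $-\alpha\beta^2\rho\tau^2$ |
| $J,C$ | $D\in Z$ | $\gamma,\tau$ | $-\gamma\tau$ |
| $J,C$ | $A,D\notin Z$ | $\alpha,\beta,\tau$ | $\alpha\beta\tau$ |
| $J,C$ | $Z=\{A,B\}$ | $\alpha,\rho,\sigma$ | $\alpha\rho\sigma$ |
| $B,D$ | $A\notin Z$ | $\beta,\rho$ | $\beta\rho$ |
| $B,D$ | $C\notin Z$ | $\sigma,\tau$ | $\sigma\tau$ |
| $B,D$ | $Z=\{A,C\}$ | $\alpha,\gamma,\rho$ | $-\alpha\gamma\rho$ |

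□

**Lemma 5.7** *Every latent P-map $\overline G$ of $\mathcal I^\circ$ has a vertex $L\notin V$ such that*
$$\mathcal I_{\overline G}(L,J|\varnothing),\qquad\mathcal I_{\overline G}(L,CD|JA),\qquad\neg\,\mathcal I_{\overline G}(L,C|D).$$

**Proof.** The statement $(J,B|\varnothing)$ is destroyed by conditioning on any one of $A$, $C$ and $D$. The statement $(J,C|A)$ is destroyed by conditioning in addition on $B$ or on $D$. By D2 it follows that
$$A,C,D\notin\mathrm{an}(JB),\qquad B,D\notin\mathrm{an}(JAC). \tag{8}$$

Let $L$ be a common ancestor of $A$ and $B$. Since $J$ and $B$ have no common ancestor, $L\ne J$ and $\mathcal I_{\overline G}(L,J|\varnothing)$. By (8), $L\notin V$.

Consider the moral graph of $\mathrm{an}(JAC)$. The vertex $L$ is joined to a parent of $A$ by a path that avoids $A$. The same is true of $J$, through a common ancestor of $J$ and $A$, because $A\notin\mathrm{an}(J)$. The parents of $A$ form a clique, so $L$ and $J$ are connected without using $A$. Since $A$ separates $J$ from $C$, it also separates $L$ from $C$. Hence $\mathcal I_{\overline G}(L,C|JA)$.

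A descending path from $L$ to $B$ avoids $J$, $A$ and $C$. So $(B,D|JAC)$ and D2 give $\mathcal I_{\overline G}(L,D|JAC)$. Contraction yields $\mathcal I_{\overline G}(L,CD|JA)$.

Finally, there is a path without converging nodes between $J$ and $C$, and it must contain $A$. As $A\notin\mathrm{an}(J)$, we have $A\in\mathrm{an}(C)$. So there is a descending path from $L$ to $C$, and by (8) it avoids $D$. □

**Proof. (Of Theorem 5.4)** Choose the parameters so that $\mathcal I_P=\mathcal I^\circ$. The observed d-separations of the network include $\mathcal I^\circ$ and hold under $P$. This proves the first property.

Suppose that $(\overline G,\overline P)$ is a perfect extension of $P$, and take $L$ from Lemma 5.7. By (7),
$$P(c,d|j,a)=\tfrac14(1+\beta\tau ac+\beta ad+\gamma jd+\tau cd).$$
Let $l$ be a value of $L$ with positive probability, and put $\mu=\mathbb E[A|l]$. The two separations of Lemma 5.7 give $\mathbb E[J|l]=0$ and $\overline P(c,d|j,a,l)=P(c,d|j,a)$. Therefore
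$$\overline P(c,d|l)=\tfrac14(1+\beta\tau\mu c+\beta\mu d+\tau cd)=\tfrac14(1+\beta\mu d)(1+\tau cd).$$
So $\overline P(c|d,l)=\frac12(1+\tau cd)$ does not depend on $l$. Hence $\mathcal I_{\overline P}(L,C|D)$ holds, while $\mathcal I_{\overline G}(L,C|D)$ does not. This is a contradiction. □

## 6 Conclusions

We have studied latent perfect maps with infinitely many variables, where perfection refers to statements about finite sets. They represent no new independence models, but they do represent new distributions. A generic strictly positive distribution in the model of any mixed graph has a countable perfect extension. Finite graphs and finite parent sets can each fail on a set of positive measure. We have also shown that an observed distribution can rule out faithfulness in every latent variable explanation, although one such explanation is faithful on the observed variables.

Our networks contain infinite chains of ancestors, so they do not provide a procedure for sampling from root variables. It would be interesting to know which distributions have a perfect extension when such chains are forbidden. We have not characterised the non-generic distributions that have a perfect extension. In particular, we do not know whether this property is decidable for a table of rational probabilities.
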